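# Natasha Revisited: A Short Convergence Proof Via Distances to Proximal Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Allen-Zhu's method `Natasha1` finds an $\varepsilon$-approximate stationary point of a composite average of $n$ smooth functions. Its gradient complexity has leading term $n^{2/3}(L^2\sigma)^{1/3}/\varepsilon^2$, where $L$ measures smoothness and $\sigma$ measures nonconvexity. We give a short proof of this theorem, for the same method under the same hypotheses. One contraction inequality for squared distances handles both the main loop and the final call to SVRG, so no convergence theorem is quoted.

A separate short argument proves the refined theorem for `Natasha1`$^{\mathsf{full}}$, and shows that its momentum step can be omitted.

## 1 Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^d}\Big\{F(x)\stackrel{\rm def}{=}\psi(x)+f(x)\Big\},\qquad f(x)\stackrel{\rm def}{=}\frac1n\sum_{i=1}^n f_i(x). \tag{1.1}$$

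The components $f_i$ are $L$-smooth, the term $\psi$ is convex, and the curvature of the average $f$ is at least $-\sigma$ for some $\sigma\in(0,L]$. We start from a point $x^\varnothing$ with finite gap $\Delta=F(x^\varnothing)-\inf F$, and seek a point whose gradient mapping satisfies $\mathbb E\|\mathcal G_\eta(x)\|^2\le\varepsilon^2$. The *gradient complexity* counts evaluations of component gradients and of the proximal map of $\psi$.

### 1.1 Known Results

The main theorem of Allen-Zhu [1, Theorem 1] says that, if $L^2/\sigma^2\le n$, then `Natasha1` has gradient complexity

$$O\Big(n\log\frac{L}{\varepsilon\sigma}+\frac{(L^2\sigma)^{1/3}n^{2/3}\Delta}{\varepsilon^2}\Big). \tag{1.2}$$

- The original proof tracks objective values through a mirror-descent inequality, and quotes a convergence theorem for SVRG [3] for the last stage. The online extension [2] also works through objective values. We know of no simpler earlier proof.
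- Later methods with recursive gradient estimators achieve $O(n+\sqrt nL\Delta/\varepsilon^2)$; see [9, 12, 5] for $\psi\equiv0$, [15, 13] for general $\psi$, and [17] for lower bounds. This bound is at least as good as (1.2) when $L^2/\sigma^2\le n$, and some of its proofs are short. They rely on the recursive form of the estimator and give no guarantee for `Natasha1`.

### 1.2 Our New Results

We prove the theorem for `Natasha1` with an arbitrary proximal term, one sample per step, and every $n\ge L^2/\sigma^2$. The proof occupies Sections 4–6. Its main tools are the nonexpansiveness of proximal maps and the Cauchy–Schwarz inequality.

Our contribution is the proof, and the leading term of (1.2) is unchanged. The first term becomes $n\log(2L/\sigma)$, which is independent of $\varepsilon$ and is no larger for any $\varepsilon\le1/2$.

### 1.3 Our Extensions

When each $f_i$ has curvature in $[-\ell_2,\ell_1]$, Allen-Zhu [1, Theorem 2] replaces $L^2$ by $\ell_1\ell_2$ in the leading term. He does so with a second method, `Natasha1`$^{\mathsf{full}}$, which adds a momentum step. Sections 7–8 prove this refinement for both methods at once. They are not needed for the main theorem.

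### 1.4 Our Techniques

A sub-epoch of `Natasha1` starts at a point $w_s$, takes stochastic steps toward the minimizer $y_s$ of $F(x)+\sigma\|x-w_s\|^2$, and ends at $w_{s+1}$. We follow the zigzag path

$$w_0\to y_0\to w_1\to y_1\to\cdots\to w_p .$$

Let $A$ be the sum of the squared lengths of the edges $w_sy_s$, and let $B$ be that of the edges $y_sw_{s+1}$. These two numbers control both progress and noise.

- The Moreau envelope of $F$ drops by at least $\sigma(A-B)$.
- The gradient noise depends on the squared distance from $w_0$, which is at most $2p(A+B)$ along the path.

Each step contracts toward $y_s$ up to this noise. We therefore get one linear inequality between $A$ and $B$ in expectation, and the theorem follows from it.

| Ingredient of the proof in [1] | Replacement |
|---|---|
| Regret inequality and two objective-value recursions (Fact 5.2, Lemmas 5.3–5.4) | One distance recursion (Lemma 5.1) |
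| Quoted SVRG theorem for sums of nonconvex functions (Theorem 2.3) | The case $p=1$ of the same lemma |
| Stopping criterion through two auxiliary minimization problems (Lemma 4.1) | One use of nonexpansiveness (Lemma 4.1) |

**Earlier Ideas.** The Moreau envelope as a potential, and the comparison of a stochastic step with the proximal point, come from Davis and Drusvyatskiy [6]; see also [7]. Distance-based analyses of SVRG for a fixed strongly monotone problem are known [4]. Applying Cauchy–Schwarz across sub-epochs is already in [1, Lemma 5.1]. Our step is to route that estimate through the proximal points, so that the recursion involves distances alone.

## 2 Preliminaries

Norms are Euclidean, and $\psi$ is proper, closed and convex. For differentiable $\phi$, write $D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle$.

**Definition 2.1.** *The function $\phi$ is*

- *$\sigma$-**nonconvex** if $D_\phi(u,x)\ge-\frac\sigma2\|u-x\|^2$ for all $u,x$;*
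- *$(\ell_1,\ell_2)$-**smooth** if $-\frac{\ell_2}2\|u-x\|^2\le D_\phi(u,x)\le\frac{\ell_1}2\|u-x\|^2$ for all $u,x$;*
- *$L$-**smooth** if it is $(L,L)$-smooth or, equivalently, if $\nabla\phi$ is $L$-Lipschitz.*

**Definition 2.2.** *The **proximal map** and the **gradient mapping** are*

$$\mathsf{Prox}_{\eta\psi}(x)=\arg\min_u\Big\{\psi(u)+\frac{\|u-x\|^2}{2\eta}\Big\},\qquad \mathcal G_\eta(x)=\frac{x-\mathsf{Prox}_{\eta\psi}(x-\eta\nabla f(x))}{\eta}.$$

Proximal maps are nonexpansive, that is, $1$-Lipschitz. For a *center* $c\in\mathbb R^d$, define

$$f^c(x)=f(x)+\sigma\|x-c\|^2,\qquad F^c=f^c+\psi,\qquad P(c)=\arg\min F^c,\qquad M(c)=\min F^c .$$

Since $f$ is $\sigma$-nonconvex, $f^c$ is $\sigma$-strongly convex, so the *proximal point* $P(c)$ exists and is unique. The *Moreau envelope* $M$ satisfies $\inf F\le M\le F$. The optimality condition $-\nabla f^c(y)\in\partial\psi(y)$ at $y=P(c)$ reads

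$$y=\mathsf{Prox}_{\alpha\psi}\big(y-\alpha\nabla f^c(y)\big)\qquad\text{for every }\alpha>0. \tag{2.1}$$

## 3 The Algorithms

**Epochs.** An *epoch* with parameters $(p,m,\alpha)$ starts at a point $w_0$, computes $\nabla f(w_0)$, and runs sub-epochs $s=0,\dots,p-1$. Sub-epoch $s$ has a center $c_s$, determined before it begins. It sets $x_0=w_s$. For $t=0,\dots,m-1$, it draws a fresh uniform $i\in\{1,\dots,n\}$ and computes

$$v_t=\nabla f_i(x_t)-\nabla f_i(w_0)+\nabla f(w_0)+2\sigma(x_t-c_s),\qquad x_{t+1}=\mathsf{Prox}_{\alpha\psi}(x_t-\alpha v_t).$$

It then sets $w_{s+1}=x_t$ for an independent uniform $t\in\{0,\dots,m-1\}$. The next epoch starts at $w_p$.

The error $\xi_t=v_t-\nabla f^{c_s}(x_t)$ equals $\nabla f_i(x_t)-\nabla f_i(w_0)$ minus its mean. Given the past, it therefore satisfies

$$\mathbb E_i\,\xi_t=0,\qquad \mathbb E_i\|\xi_t\|^2\le\rho(x_t,w_0)^2,\qquad\text{where }\ \rho(x,u)^2\stackrel{\rm def}{=}\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(u)\|^2. \tag{3.1}$$

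**Base Method.** In this notation, `Natasha1` [1, Algorithm 1] has two stages.

1. *Main stage.* Starting at $x^\varnothing$, run $T'$ epochs with moving centers $c_s=w_s$. Draw $c$ uniformly from the $pT'$ centers used.
2. *Final stage.* Approximately minimize $F^c$ by proximal SVRG [11, 16]. That is, starting at $c$, run $J$ epochs with $p=1$ and the center frozen at $c$. Return the end point $x^{\mathsf{out}}$.

**Full Method.** `Natasha1`$^{\mathsf{full}}$ [1, Algorithm 2], with learning rate $2\alpha$, differs only in the update of the main stage. Each sub-epoch sets $z_0=x_0$ and uses

$$z_{t+1}=\mathsf{Prox}_{2\alpha\psi}(z_t-2\alpha v_t),\qquad x_{t+1}=\tfrac12(z_{t+1}+x_0). \tag{3.2}$$

**Parameters.** Let $K=L^2/\sigma$ in Sections 5–6, and $K=\ell_1\ell_2/\sigma$ in Sections 7–8. The hypotheses of each theorem give $\sigma\le K\le n\sigma$. Call an epoch *admissible* if

$$m\ge2,\qquad \alpha\le\frac1{80p^2K},\qquad \theta\stackrel{\rm def}{=}\alpha\sigma m\le1 .$$

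With $\eta=1/\max\{L,4\sigma\}$, we choose

$$\begin{aligned}
\text{main stage:}\quad&p=\big\lfloor(n\sigma/K)^{1/3}\big\rfloor,\quad m=\max\{2,\lceil n/p\rceil\},\quad \alpha=\tfrac1{80p^2K};\\
\text{final stage:}\quad&p=1,\quad m=2n,\quad \alpha=\tfrac1{80n\sigma},\quad J=\big\lceil2560\ln\tfrac1{\eta\sigma}\big\rceil .
\end{aligned}\tag{3.3}$$

The first line is the choice in [1], with rounding and constants specified. Both stages are admissible. In the final stage $\theta=1/40$. In the main stage $n\le pm\le2n$ and $n\sigma/K\le8p^3$, so $\theta\le1/5$, and moreover

$$\frac{\sigma}{\theta p}=\frac1{\alpha pm}\le\frac{80\,(K\sigma^2)^{1/3}n^{2/3}}{n}. \tag{3.4}$$

## 4 A Sufficient Stopping Criterion

A point is nearly stationary if it is close to $P(c)$ and $P(c)$ is close to $c$.

**Lemma 4.1.** *If $f$ is $L$-smooth and $\sigma$-nonconvex, and $0<\eta\le1/L$, then for all $x$ and $c$,*

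$$\|\mathcal G_\eta(x)\|^2\le8\sigma^2\|c-P(c)\|^2+\frac{18}{\eta^2}\|x-P(c)\|^2 .$$

*Proof.* Let $y=P(c)$ and $x^+=\mathsf{Prox}_{\eta\psi}(x-\eta\nabla f(x))$. By (2.1) and nonexpansiveness,

$$\|x^+-y\|\le(1+\eta L)\|x-y\|+2\eta\sigma\|c-y\|.$$

Hence $\|x-x^+\|\le3\|x-y\|+2\eta\sigma\|c-y\|$. Divide by $\eta$ and square. $\square$

## 5 Base Method: Analysis for One Full Epoch

In this section each $f_i$ is $L$-smooth, $f$ is $\sigma$-nonconvex with $\sigma\le L$, and $K=L^2/\sigma$. The lemma applies to moving and frozen centers alike.

**Lemma 5.1.** *In an admissible epoch, let $y_s=P(c_s)$ and*

$$A=\sum_{s=0}^{p-1}\mathbb E\|w_s-y_s\|^2,\qquad B=\sum_{s=0}^{p-1}\mathbb E\|w_{s+1}-y_s\|^2 .$$

*Then $B\le(1-\theta/16)A$.*

*Proof.* Fix a sub-epoch $s$. The function $g=f^{c_s}$ is $\sigma$-strongly convex and $3L$-smooth. Therefore

$$\begin{aligned}
\mathbb E\|x_{t+1}-y_s\|^2
&\overset{①}{\le}\mathbb E\big\|x_t-y_s-\alpha\big(\nabla g(x_t)-\nabla g(y_s)\big)-\alpha\xi_t\big\|^2\\
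&\overset{②}{\le}(1-2\alpha\sigma+9\alpha^2L^2)\,\mathbb E\|x_t-y_s\|^2+\alpha^2L^2\,\mathbb E\|x_t-w_0\|^2 .
\end{aligned}$$

Step ① is (2.1) with nonexpansiveness. Step ② expands the square and uses (3.1). The first coefficient is at most $1-\alpha\sigma$, because $9\alpha K\le1$. Unrolling gives, for every $t<m$,

$$\mathbb E\|x_t-y_s\|^2\le(1-\alpha\sigma)^t\,\mathbb E\|w_s-y_s\|^2+\alpha^2L^2\sum_{j=0}^{m-1}\mathbb E\|x_j-w_0\|^2 .$$

Now average over $t$, recalling that $w_{s+1}$ is a uniformly chosen $x_t$. We have $(1-\alpha\sigma)^t\le1-\alpha\sigma t/2$ since $\alpha\sigma t\le1$, and the mean of $t$ is $(m-1)/2\ge m/4$. As $\alpha^2L^2m=\alpha K\theta$, we obtain

$$\mathbb E\|w_{s+1}-y_s\|^2\le\Big(1-\frac\theta8\Big)\mathbb E\|w_s-y_s\|^2+\alpha K\theta\;\mathbb E\|w_{s+1}-w_0\|^2 . \tag{5.1}$$

The path $w_0,y_0,w_1,\dots,y_s,w_{s+1}$ has at most $2p$ edges, so Cauchy–Schwarz gives $\mathbb E\|w_{s+1}-w_0\|^2\le2p(A+B)$. Sum (5.1) over $s$ and use $2p^2\alpha K\le1/32$:

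$$B\le\Big(1-\frac\theta8\Big)A+\frac\theta{32}(A+B).$$

This forces $B\le A$. Substituting $A+B\le2A$ on the right proves the lemma. $\square$

## 6 Base Method: Final Theorem

> **Theorem 1.** *Let each $f_i$ in (1.1) be $L$-smooth and let $f$ be $\sigma$-nonconvex, where $0<\sigma\le L$ and $L^2/\sigma^2\le n$. With parameters (3.3), $\eta=1/\max\{L,4\sigma\}$ and any $T'\ge1$, the output of `Natasha1` obeys*
>
> $$\mathbb E\|\mathcal G_\eta(x^{\mathsf{out}})\|^2\le O\Big(\frac{(L^2\sigma)^{1/3}n^{2/3}}{T'n}\Big)\cdot\Delta .$$
>
> *Consequently, it reaches $\mathbb E\|\mathcal G_\eta(x^{\mathsf{out}})\|^2\le\varepsilon^2$ with gradient complexity*
>
> $$O\Big(n\log\frac{2L}\sigma+\frac{(L^2\sigma)^{1/3}n^{2/3}\Delta}{\varepsilon^2}\Big).$$

*Proof of Theorem 1.* In the main stage $y_s=P(w_s)$. Using $y_s$ as a candidate in the minimum that defines $M(w_{s+1})$,

$$M(w_{s+1})\le F(y_s)+\sigma\|w_{s+1}-y_s\|^2=M(w_s)-\sigma\|w_s-y_s\|^2+\sigma\|w_{s+1}-y_s\|^2 .$$

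By Lemma 5.1, each epoch thus lowers $\mathbb EM$ by at least $\sigma(A-B)\ge\sigma\theta A/16$. The total decrease is at most $\Delta$, and $c$ is uniform among the $pT'$ centers. Hence, with the main-stage values of $\theta$ and $p$,

$$\sigma^2\,\mathbb E\|c-P(c)\|^2\le\frac{16\,\sigma\Delta}{\theta pT'} .$$

In the final stage, Lemma 5.1 says that each epoch multiplies the expected squared distance to $P(c)$ by at most $1-1/640$. By the choice of $J$,

$$\mathbb E\|x^{\mathsf{out}}-P(c)\|^2\le(\eta\sigma)^2\,\mathbb E\|c-P(c)\|^2 .$$

Lemma 4.1 now gives $\mathbb E\|\mathcal G_\eta(x^{\mathsf{out}})\|^2\le26\sigma^2\,\mathbb E\|c-P(c)\|^2$, and (3.4) yields the first claim.

Every epoch costs $O(n)$, and $J=O(\log(2L/\sigma))$. For the second claim, take the least $T'\ge1$ that makes the first bound at most $\varepsilon^2$. $\square$

*Remark* 6.1. The final stage need not be implemented as in (3.3). Any solver that reaches the accuracy $F^c(x^{\mathsf{out}})-M(c)\le\eta^2\varepsilon^2\sigma$ requested in [1] makes the last term of Lemma 4.1 at most $36\varepsilon^2$, by strong convexity.

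*Remark* 6.2. Smoothness of the components was used only in the mean-square form $\rho(x,u)\le L\|x-u\|$.

## 7 Full Method: Analysis for One Full Epoch

Now each $f_i$ is $(\ell_1,\ell_2)$-smooth, $f$ is $\sigma$-nonconvex with $\sigma\le\min\{\ell_1,\ell_2\}$, and $K=\ell_1\ell_2/\sigma\ge\max\{\ell_1,\ell_2\}$. All the functions $f^c$ have the same Bregman divergence,

$$D(u,x)\stackrel{\rm def}{=}D_f(u,x)+\sigma\|u-x\|^2\ge\frac\sigma2\|u-x\|^2 .$$

This section uses objective values, through the standard one-step estimate for proximal SVRG (see [16] or the exposition [10]). We retain the Bregman term in that estimate and let it absorb the variance. Bregman terms similarly replace Katyusha momentum in the convex analysis of [8].

### 7.1 Variance Upper Bound

The following bound and its proof condense [1, Lemma 7.1]; see also [3].

**Lemma 7.1.** *For all $u$ and $x$, we have $\rho(u,x)^2\le20K\,D(u,x)$.*

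*Proof.* Let $\ell=\min\{\ell_1,\ell_2\}$ and $r=\|u-x\|$, and evaluate all divergences at $(u,x)$. Define $\phi_i=\frac\ell2\|\cdot\|^2\pm f_i$, with the plus sign if $\ell=\ell_2$ and the minus sign otherwise. Each $\phi_i$ is convex and $(\ell_1+\ell_2)$-smooth, so $\|\nabla\phi_i(u)-\nabla\phi_i(x)\|^2\le2(\ell_1+\ell_2)D_{\phi_i}$ by [14, Theorem 2.1.5]. From $\sigma r^2\le2D$ we also get $|D_f|\le D$. Hence

$$\rho(u,x)^2\le4(\ell_1+\ell_2)\Big(D+\frac\ell2r^2\Big)+2\ell^2r^2\le8KD+6\ell_1\ell_2r^2\le20KD.\qquad\square$$

### 7.2 Momentum as a Change of Proximal Term

**Fact 7.2.** *Consider a sub-epoch of either method, with center $c$ and $\psi(x_0)<\infty$. There is a proper closed convex $h$, determined by $x_0$, such that $x_{t+1}=\mathsf{Prox}_{\alpha h}(x_t-\alpha v_t)$ for all $t$. The function $G=f^c+h$ satisfies $G\ge F^c$, $G(x_0)=F^c(x_0)$, and*

$$G\big(x_0+\lambda(y-x_0)\big)\le(1-\lambda)F^c(x_0)+\lambda F^c(y)\qquad\text{for all }y\in\operatorname{dom}\psi,\ \lambda\in[0,\tfrac12].$$

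*Proof.* Without momentum, take $h=\psi$. With momentum, take $h(x)=\frac12\psi(2x-x_0)+\frac12\psi(x_0)$. Indeed, $z_{t+1}$ in (3.2) minimizes $\psi(z)+\langle v_t,z\rangle+\frac1{4\alpha}\|z-z_t\|^2$. Substituting $z=2x-x_0$ and halving gives $h(x)+\langle v_t,x\rangle+\frac1{2\alpha}\|x-x_t\|^2$, up to a constant. In both cases the claims about $G$ follow from convexity of $\psi$ and $f^c$. $\square$

In particular, all iterates stay in the domain of $\psi$.

### 7.3 Analysis for One Full Epoch

**Lemma 7.3.** *In an admissible epoch of either method with $\psi(w_0)<\infty$, let $\delta_s=F^{c_s}(w_s)-M(c_s)$. Then*

$$\frac\theta{32}\sum_{s=0}^{p-1}\mathbb E\,\delta_s\le\sum_{s=0}^{p-1}\mathbb E\big[F^{c_s}(w_s)-F^{c_s}(w_{s+1})\big].$$

*Proof.* Fix a sub-epoch $s$, take $h$ and $G$ from Fact 7.2, and put

$$\Gamma_s=\mathbb E[G(w_s)-G(w_{s+1})],\qquad V_s=\alpha\,\mathbb E\,\rho(w_{s+1},w_0)^2 .$$

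Let $u\in\operatorname{dom}h$ be determined before the sub-epoch begins, and abbreviate $x=x_t$ and $x'=x_{t+1}$. Since $(x-x')/\alpha-v_t\in\partial h(x')$,

$$\begin{aligned}
&G(x')-G(u)+D(u,x)-D(x',x)\le\Big\langle\frac{x-x'}\alpha-\xi_t,\;x'-u\Big\rangle\\
&\qquad\le\frac{\|x-u\|^2-\|x'-u\|^2}{2\alpha}-\frac{\|x'-x\|^2}{4\alpha}+\alpha\|\xi_t\|^2+\langle\xi_t,u-x\rangle .
\end{aligned}$$

The second line uses $\langle\xi_t,x-x'\rangle\le\alpha\|\xi_t\|^2+\frac1{4\alpha}\|x'-x\|^2$. Add to this the inequality

$$2D(x',x)\le3K\|x'-x\|^2\le\frac{\|x'-x\|^2}{4\alpha}.$$

The left side then contains $D(u,x)+D(x',x)$. This is at least $\rho(u,x')^2/(40K)$, by Lemma 7.1 and the triangle inequality for $\rho$. Take expectations using (3.1), sum over $t=0,\dots,m-2$, and divide by $m$:

$$\frac1m\sum_{t=1}^{m-1}\mathbb E\Big[G(x_t)-G(u)+\frac{\rho(u,x_t)^2}{40K}\Big]\le\frac{\mathbb E\|x_0-u\|^2}{2\alpha m}+V_s . \tag{7.1}$$

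We apply (7.1) twice.

- Take $u=x_0$. This gives $\mathbb E\,\rho(w_s,w_{s+1})^2\le40K(\Gamma_s+V_s)$. By the triangle inequality and Cauchy–Schwarz,
$$\sum_sV_s\le\alpha p^2\sum_s\mathbb E\,\rho(w_s,w_{s+1})^2\le\frac12\sum_s(\Gamma_s+V_s),\qquad\text{so}\qquad\sum_sV_s\le\sum_s\Gamma_s .$$

- Take $u=x_0+\frac\theta4(P(c_s)-x_0)$. Fact 7.2 gives $G(u)\le G(x_0)-\frac\theta4\delta_s$, and strong convexity gives $\|x_0-u\|^2\le\frac{\theta^2}{8\sigma}\delta_s$. Dropping the $\rho$ term and using $\frac{m-1}m\ge\frac12$,
$$-\Gamma_s+\frac\theta8\,\mathbb E\,\delta_s\le\frac\theta{16}\,\mathbb E\,\delta_s+V_s .$$

Together these give $\frac\theta{16}\sum_s\mathbb E\,\delta_s\le2\sum_s\Gamma_s$. Finally, $\Gamma_s\le\mathbb E[F^{c_s}(w_s)-F^{c_s}(w_{s+1})]$ by Fact 7.2. $\square$

## 8 Full Method: Final Theorem

> **Theorem 2.** *Let $f$ be $L$-smooth and $\sigma$-nonconvex, and let each $f_i$ be $(\ell_1,\ell_2)$-smooth, where $0<\sigma\le\min\{\ell_1,\ell_2,L\}$ and $\ell_1\ell_2/\sigma^2\le n$. With parameters (3.3), $\eta=1/\max\{L,4\sigma\}$ and any $T'\ge1$, the outputs of both `Natasha1`$^{\mathsf{full}}$ and `Natasha1` obey*
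>
> $$\mathbb E\|\mathcal G_\eta(x^{\mathsf{out}})\|^2\le O\Big(\frac{(\ell_1\ell_2\sigma)^{1/3}n^{2/3}}{T'n}\Big)\cdot\Delta .$$
>
> *Consequently, both reach $\mathbb E\|\mathcal G_\eta(x^{\mathsf{out}})\|^2\le\varepsilon^2$ with gradient complexity*
>
> $$O\Big(n\log\frac{2L}\sigma+\frac{(\ell_1\ell_2\sigma)^{1/3}n^{2/3}\Delta}{\varepsilon^2}\Big).$$

*Proof of Theorem 2.* In the main stage $c_s=w_s$, so $F^{c_s}(w_s)-F^{c_s}(w_{s+1})\le F(w_s)-F(w_{s+1})$. Lemma 7.3 therefore telescopes over all epochs. The gap $\delta=F(c)-M(c)$ at the selected center satisfies

$$\mathbb E\,\delta\le\frac{32\,\Delta}{\theta pT'} .$$

In the final stage, Lemma 7.3 says that each epoch multiplies the expected gap of $F^c$ by at most $1-1/1280$. Hence $\mathbb E[F^c(x^{\mathsf{out}})-M(c)]\le(\eta\sigma)^2\,\mathbb E\,\delta$.

Strong convexity gives $\|x-P(c)\|^2\le\frac2\sigma(F^c(x)-M(c))$ for every $x$. Using this at $x=c$ and at $x=x^{\mathsf{out}}$ in Lemma 4.1, we get $\mathbb E\|\mathcal G_\eta(x^{\mathsf{out}})\|^2\le52\sigma\,\mathbb E\,\delta$. The first claim follows from (3.4), and the cost is counted as in Theorem 1. $\square$
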